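# Size-constrained graph partitioning polytope: a characterization of the 2-partition facets

Claude

*Autonomous unpublished manuscript*

## Abstract

The size-constrained graph partitioning polytope is the convex hull of the partitions of $n$ nodes into subsets with at least $F_L$ and at most $F_U$ nodes. Özsoy and Labbé gave six sufficient conditions for a 2-partition inequality to define a facet of this polytope. Under their assumption $F_L\ge3$, we give conditions that are both necessary and sufficient. They cover every such polytope with more than one point and every 2-partition inequality, and they can be checked with a bounded number of arithmetic operations. We deduce exact conditions for the equi-partition and $k$-way equi-partition polytopes whose subsets have at least three nodes.

---

The facial structure of the size-constrained graph partitioning polytope $\mathcal P^{lu}$ was studied by Özsoy and Labbé in the reports [7, 8]; see also [6]. Their Theorems 7.1–7.6 in [8] give sufficient conditions for a 2-partition inequality to be facet defining.

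In this paper we decide facetness for all 2-partition inequalities when $F_L\ge3$. The answer depends on how many values the number of subsets takes on the face. Lemma 2.2 and Proposition 2.1 remove the degenerate cases. Theorem 4.1 treats one value, Theorem 4.2 three or more values, and Theorems 5.1 and 5.2 two values. Besides supplying the converse statements, these theorems give facets outside the ranges of [8] and correct one boundary case there. Consequences for special polytopes are stated as corollaries.

## 1 2-Partition inequalities

Let $(V,E)$ be the complete graph on $n$ nodes. Write $L=F_L$, $U=F_U$ and $D=U-L$. An *sc-partition* $\pi$ divides $V$ into *blocks* with sizes in $[L,U]$. Its characteristic vector has $w^\pi_{uv}=1$ if $u,v$ share a block and $w^\pi_{uv}=0$ otherwise. The convex hull of these vectors is $\mathcal P^{lu}$. **Throughout, $L\ge3$ and $\mathcal P^{lu}$ has more than one point.** In particular $n\ge6$.

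For disjoint $S,T\subset V$ with $1\le|S|\le|T|$, the 2-partition inequality is
$$w(E(S,T))-w(E(S))-w(E(T))\le|S|.\tag{1.1}$$

Grötschel and Wakabayashi [4] introduced (1.1) and proved that, without size constraints, it defines a facet exactly when $|S|\ne|T|$. Ji and Mitchell [5] studied it under a lower size bound, and Sørensen [9] under an upper one. Ales, Knippel and Pauchet [1] considered a fixed number of blocks in a formulation with additional variables. For two blocks and $|T|=|S|+1$, (1.1) is a hypermetric inequality [3]. Deza, Fukuda and Laurent [2] transfer facets of the cut cone to equicut polytopes on sufficiently many nodes. The work closest to ours is [8]. Our node-switching arguments follow the style of [7, 8], and the use of quadratic forms is familiar from [3].

Let $R=V-(S\cup T)$. We call $S,T,R$ the *classes*, denote their sizes by $s,t,r$, and put $\Delta=t-s$. For $N\subseteq V$ let
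$$a=|N\cap S|,\qquad e=|N\cap T|-|N\cap S|,\qquad c=|N\cap R|,\qquad m=|N|=2a+e+c .$$
The *type* of $N$ is $(m,c,e)$, and its *core* is the number $m-c$. The *profile* of a partition is the multiset of the types of its blocks.

The slack of (1.1) at $w^\pi$ is $\sum_{N\in\pi}e(N)(e(N)-1)/2$. Hence $\pi$ is *tight* if and only if all its blocks have $e\in\{0,1\}$ [8, Lemma 7.1]. Such a block consists of $a$ *pairs* (one node of $S$ and one of $T$), $e$ further nodes of $T$, and $c$ nodes of $R$. We often use two simple facts.

- A tight block with $c\le1$ meets $S$ and $T$.
- A list of triples with $L\le m\le U$, $0\le c\le m$, $e\in\{0,1\}$, $m\equiv c+e\pmod 2$ and sum $(n,r,\Delta)$ is the profile of a tight partition. The condition $c\le m$ is automatic when $c\le3$.

Let $\sigma=1$ if $L$ is odd and $\sigma=-1$ otherwise. Define $\tau$ likewise from $U$. Put
$$\hat p=\tfrac12(m+c+\sigma e),\qquad \hat q=\tfrac12(m-c-\tau e),$$
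$$x=m-L,\qquad y=U-m,\qquad p=\hat p-\lceil L/2\rceil,\qquad q=\lfloor U/2\rfloor-\hat q .$$
Let $\lambda=1-e$ if $L$ is odd and $\lambda=e$ otherwise. Define $\lambda'$ likewise from $U$. Then
$$x+c=2p+\lambda,\qquad y+c=2q+\lambda'.\tag{1.2}$$
Thus $x,y,p,q$ are nonnegative integers on tight blocks, and $p+q=c$ if $D=1$.

A subscript $k$ denotes the sum over a partition with $k$ blocks. These sums depend only on $k$. In particular $x_k=n-kL$, $y_k=kU-n$, and
$$p_k=\begin{cases}n-s-k(L+1)/2,&L\text{ odd},\\ n-t-kL/2,&L\text{ even},\end{cases}\qquad q_k=\begin{cases}k(U-1)/2-s,&U\text{ odd},\\ kU/2-t,&U\text{ even}.\end{cases}$$
The possible numbers of blocks form the set $K=\{k\ge1:x_k,y_k\ge0\}$. We call the set of tight partitions with $k$ blocks *layer $k$*, and define
$$\mathcal K=\{k\in K:\ k\ge\Delta,\ p_k\ge0,\ q_k\ge0\}.$$

**Lemma 1.1.** *Layer $k$ is nonempty if and only if $k\in\mathcal K$. This holds for all $s,\Delta,r\ge0$.*

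*Proof.* Necessity is clear. For sufficiency, put one node of $T$ into each of $\Delta$ blocks. Add the $s$ pairs one at a time, always to a block of smallest core. The cores $\kappa_i$ then differ by at most 2; we call them *balanced*. No core exceeds $U$, since otherwise a pair would have been added when all blocks had $q=0$, giving $q_k<0$.

Padding all blocks to size at least $L$ leaves $z=n-\sum_i\max(L,\kappa_i)$ *spare* nodes of $R$. If all cores are at most $L$, then $z=x_k$. If all are at least $L$, then $z=r$. Otherwise every padded block has $x+c\le1$, so $p=0$, and $z=p_k$. Hence $z\ge0$, and the spare nodes fit because $y_k\ge0$. □

The set $\mathcal K$ is an interval. If $k,k+1\in\mathcal K$, then $D\ge1$ and
$$x_k\ge3,\qquad y_{k+1}\ge U\ge4,\qquad p_k\ge p_{k+1}+2,\qquad q_{k+1}\ge q_k+2 .\tag{1.3}$$

## 2 A criterion for facetness

For $k\in K$ let $\mu_k=\min(x_k,y_k,D,2)$, except that $\mu_1=0$. If $\mu_k=0$, the $k$ blocks always have equal sizes. If $\mu_k=1$, there is a single list of sizes, and it uses two consecutive values. For $k\ge2$ we can fix $k-2$ blocks so that the other two range over $\mu_k+1$ consecutive sizes. Indeed, since $x_k+y_k=kD$, their totals of $x$ and $y$ can be chosen in $[\mu_k,x_k]$ and $[\mu_k,y_k]$ with sum $2D$.

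We call $\mathcal P^{lu}$ *regular* if $\mu_k=0$ for all $k\in K$. We need two observations.

**(O1)** Any $k+1$ positive integers that differ by at most one have a smaller sum of squares than any $k$ integers with the same sum.

**(O2)** Let $g^Tw$ be constant on a set of partitions that is invariant under two disjoint transpositions $(uu')$ and $(vv')$. If some block contains $u,v$ but neither $u'$ nor $v'$, then
$$g_{uv}-g_{u'v}-g_{uv'}+g_{u'v'}=0.\tag{2.1}$$
Indeed, the alternating sum of $g^Tw$ over the four images of that partition is the left side of (2.1) times $1+w_{u'v'}$.

The next lemma recovers the equality sets studied in [7].

**Lemma 2.1.** *The function $g^Tw$ is constant on $\mathcal P^{lu}$ if and only if $g_{uv}=\gamma_u+\gamma_v$ for all $uv\in E$, where $\gamma$ is*

- *arbitrary, if $K=\{k\}$ and $\mu_k=0$;*
- *constant, if $K=\{k\}$ and $\mu_k=1$;*
- *of sum zero, if $|K|\ge2$ and $\mathcal P^{lu}$ is regular;*
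- *zero, in all other cases.*

*Proof.* By (O2), (2.1) holds for any four distinct nodes. So $g_{uv}=\gamma_u+\gamma_v$ and $g^Tw^\pi=\sum_{N\in\pi}\gamma(N)(|N|-1)$. This decides the regular cases. Otherwise, switching two nodes between blocks of different sizes shows that $\gamma$ is constant. Finally, $\sum_N|N|^2$ is not constant if some $\mu_k=2$ or, by (O1), if $|K|\ge2$. □

We identify a linear form $\ell$ in $m,c,e$ with node weights that are constant on each class. Let $\mathcal F$ be the six-dimensional space of quadratic forms in $m,c,e$. We write $[\ell]$ for the subspace of multiples of $\ell$, and $\langle\cdot\rangle$ for the linear span.

For $f\in\mathcal F$ put $f(\pi)=\sum_{N\in\pi}f(N)$. Up to constants, these are exactly the functions $g^Tw^\pi$ with $g$ invariant under permutations within the classes. When $\Delta\ge1$, the forms for which $g$ is a multiple of the coefficient vector of (1.1) make up the space
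$$Z_0=\langle e^2\rangle,\ \text{ enlarged by }a^2\text{ if }s=1,\ \text{ by }c^2\text{ if }r=1,\ \text{ and by }[c]\text{ if }r=0 .$$

Let $Z_k$ consist of the forms that are constant on layer $k$, and $Z$ of those that are constant on all tight partitions. A polynomial of degree two has a constant sum on layer $k$ exactly when its quadratic part lies in $Z_k$. Put $M_0=[m]$, $M_1=\langle m^2\rangle$ and $M_2=0$, so that $Z_k\supseteq Z_0+M_{\mu_k}$. The invariant equations in Lemma 2.1 are represented by
$$M=\begin{cases}M_{\mu_k},&K=\{k\},\\ \{m\ell:\ell(V)=0\},&|K|\ge2\text{ and }\mathcal P^{lu}\text{ regular},\\ 0,&\text{otherwise.}\end{cases}$$

Let $X$ be a class with $|X|\ge2$. An *$X$-difference* is the difference of the types of two blocks of a tight partition that both meet $X$. Let $C_X$ be the space of linear forms that vanish on all $X$-differences. Let $C_X^0$ be the space of forms whose weights vanish outside two given nodes of $X$. It is spanned by $|N\cap X|$ if $|X|=2$ and by $c$ if $r=0$, and is zero if neither applies.

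We call $X$ *settled* if $C_X\subseteq C_X^0$, and *settled up to $m$* if $C_X\subseteq C_X^0+\langle m\rangle$. Classes with fewer than two nodes count as settled.

**Lemma 2.2.** *Inequality (1.1) is facet defining if and only if*

- **(C0)** *$0<\Delta<k$ for some $k\in\mathcal K$;*
- **(C1)** *$Z=Z_0+M$; and*
- **(C2)** *all classes are settled, or $\mathcal P^{lu}$ is regular and all are settled up to $m$.*

*Proof. Necessity.* A linear function that is constant on the facet is a multiple of the left side of (1.1) plus a function that is constant on $\mathcal P^{lu}$.

Let $\ell\in C_X$ and $u,u'\in X$. Then $\sum_{v\ne u,u'}\ell(v)(w_{uv}-w_{u'v})$ vanishes on the face. It changes sign under $(uu')$, while (1.1) is invariant, so it is constant on $\mathcal P^{lu}$. By Lemma 2.1, $2\ell(v)=\gamma_u-\gamma_{u'}$ for all $v\ne u,u'$. This gives (C2).

If (C0) fails, then $e\in C_X$ for a largest class $X$. But $V-\{u,u'\}$ meets two classes, on which the weights of $e$ differ, contrary to (C2). Thus (C0) holds. Applying the first sentence of the proof to invariant functions gives (C1).

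*Sufficiency.* By (C0), $n\ge3(\Delta+1)$, so
$$t\ge2,\qquad 2s+r\ge5.\tag{2.2}$$
Choose $u,v\in T$ and $u',v'\notin T$. The coefficients of (1.1) violate (2.1), so the face is proper. It is nonempty by Lemma 1.1.

Say that a block *splits* $X$ if it contains some but not all of $X$. All exchanges in the following two claims preserve tightness and the size bounds.

**Claim 1:** any two distinct classes with at least two nodes each are split by a common block of a tight partition.

If $s\ge2$, then $e\notin C_S$ by (C2) and (2.2). So two blocks meet $S$, and they split $S$ and $T$.

If $r\ge2$, then $e\notin C_R$. So some tight partition has blocks $N_0,N_1$ that meet $R$, with $e(N_i)=i$. If $a(N_0)=0$, then $c(N_0)\ge3$, and we exchange two of these nodes for a pair. If $a(N_0)=s\ge2$, then $c(N_1)\ge2$, and we exchange a node of $N_0\cap S$ with a node of $N_1\cap R$. In every case $N_0$ now splits $R$ and $T$, and it splits $S$ if $s\ge2$.

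**Claim 2:** if $|X|\ge4$, some block $N$ of a tight partition has $2\le|N\cap X|\le|X|-2$.

For $X=R$, take the original $N_0,N_1$ and suppose that neither qualifies. If $c(N_1)=1$, exchange a node of $N_0\cap R$ with a node of $N_1\cap T$. Otherwise $c(N_0)=1$, and we exchange a node of $N_0\cap S$ with a node of $N_1\cap R$.

For $X=S$ or $T$, (C2) gives two blocks $N,N'$ with $|N\cap X|>|N'\cap X|\ge1$. We are done unless these numbers are $|X|-1$ and $1$. If $a(N)\ge a(N')+2$, move a pair from $N$ to $N'$. Return zero, one or two nodes of $R$ according as $|N'|\le|N|-2$, $|N'|=|N|-1$ or $|N'|\ge|N|$. These nodes exist because the cores differ by at least 3. Otherwise $X=T$, $e(N)=1$, and $N'$ has core 2. Then exchange a node of $N\cap T$ with a node of $N'\cap R$. This proves Claim 2.

Now let $g^Tw$ be constant on the face, and let $u,u'\in X$. By the claims and (O2), $g_{uv}-g_{u'v}$ depends only on the class of $v\ne u,u'$. Write it as $\ell(v)$. Switching $u\in N$ with $u'\in N'$ gives $\ell(N)=\ell(N')$, so $\ell\in C_X$.

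If $\mathcal P^{lu}$ is not regular, (C2) now shows that $g$ is invariant. If it is regular, $g_{uv}-g_{u'v}$ is independent of $v$. Let $\gamma_u$ be $\sum_vg_{uv}/(n-2)$ minus the mean of these numbers. Subtracting $\gamma_u+\gamma_v$ from $g_{uv}$ is allowed by Lemma 2.1 and makes $g$ invariant. Condition (C1) completes the proof. □

**Proposition 2.1.** *If $n=6$, then (1.1) is not facet defining.*

*Proof.* Condition (C0) forces $\Delta=1$, so one class $X$ has three nodes. Only one tight profile has two blocks meeting $X$. Hence $\dim C_X=2$ and (C2) fails. □

**In all remaining lemmas and theorems we assume (C0) and $n\ge7$.** The formulas for $p_k$ and $q_k$ then give
$$s=1,\ k\in K,\ k>\Delta\quad\Longrightarrow\quad p_k,q_k\ge2.\tag{2.3}$$

**Lemma 2.3.** *All classes are settled in each of the following cases:*

1. *$r\le1$ and $Z=Z_0$;*
2. *$r=2$, $R$ is settled, and a tight partition with at least three blocks separates the nodes of $R$.*

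*Proof.* 1. Every tight block meets $S$ and $T$. So a form $\ell$ in $C_S$ or $C_T$ takes one value on all blocks of a tight partition. As $\Delta a-se$ vanishes on $V$, we get $\ell\cdot(\Delta a-se)\in Z=Z_0$. Comparing degrees in $a$, in the coordinates $a,e,c$, gives $\ell=0$ if $r=1$ and $\ell\in\langle c\rangle$ if $r=0$.

2. When $R$ is separated, all blocks meet $S$ and $T$. Hence $C_S,C_T\subseteq C_R\subseteq\langle c\rangle$, and the third block excludes $c$. □

**Lemma 2.4.** *Let $k,k+1\in\mathcal K$. None of the following forms belongs to $Z$:*

1. *$m^2$, if $\mu_k\le1$ or $\mu_{k+1}\le1$;*
2. *$\hat p^2$, if all blocks in layer $k+1$ have $p\le1$;*
3. *$a^2$ if $s>k$, and $(a+e)^2$ if $t>k$; in particular $\hat q^2$, if $k\ge2$ and $q_k\le1$;*
4. *$me$, if $k=\Delta$.*

*Proof.* Part 2, and part 1 for $\mu_{k+1}\le1$, follow from (O1). So does part 3, if we use balanced cores in layer $k+1$. For its last statement note that $\hat q(V)\ge2k-1>k$.

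Part 1 is clear for $k=1$. In the remaining case $y_k\le1$. Then $\sum m(U-m)$ is less than $U$ on layer $k$ and at least $3U$ on layer $k+1$. In part 4, $me$ has the value $n$ on layer $k$ and a smaller value on layer $k+1$. □

## 3 Layers with $p_k,q_k\ge2$

This section finds the equations of a layer whose blocks can be rearranged freely enough. We begin with an elementary fact.

**Lemma 3.1.** *Let $h_1,\dots,h_k\ge0$ and $z$ be integers with $h_1\ge2$, $\sum_{i>1}h_i\ge2$ and $2\le z\le\sum h_i-2$. Suppose that $\sum(\alpha z_i^2+\beta_iz_i)$ is constant over the integer vectors with $0\le z_i\le h_i$ and $\sum z_i=z$. Then $\alpha=0$.*

*Proof.* There is such a vector with $0<z_1<h_1$, $z_i<h_i$ and $z_j>0$ for some $i,j>1$. Let $b_l=2\alpha z_l+\beta_l$. Moving a unit from $1$ to $i$ gives $b_1-b_i=2\alpha$. Moving one from $j$ to $1$ gives $b_j-b_1=2\alpha$. But $b_j-b_i$ is $0$ if $i=j$, and $2\alpha$ otherwise. □

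**Lemma 3.2.** *Let $k\in\mathcal K$, $k>\Delta$ and $p_k,q_k\ge2$. Suppose that $s=1$ or $n>3k$, and that $D\ne2$ or $r\ge2$.*

1. *$Z_k=Z_0+M_{\mu_k}$, except that $Z_k=Z_0+\langle\hat p^2\rangle$ if $(D,r)=(3,0)$.*
2. *If $r\ge2$, all classes are settled up to $m$. If also $\mu_k\ge1$, they are settled.*

*Proof.* We use layer $k$ only. If $\mu_k=0$, we may replace $L$ and $U$ by $n/k$; by (1.2) this preserves $p_k,q_k\ge2$. Since $1\le\lambda_k,\lambda'_k\le k-1$, (1.2) gives $x_k+r\ge5$ and $y_k+r\ge5$. It also gives $D+r\ge5$ when $D\le1$.

In Cases 1 and 2 we fix all blocks but two, $N_0$ and $N_1$, with $e(N_i)=i$. The point $(m,c)$ of $N_0$ will range over a set $\Gamma$. For $f\in\mathcal F$, the sum $f(N_0)+f(N_1)$ is a polynomial of degree at most two in this point. Its quadratic and linear terms vanish only if $f\in\langle e^2\rangle$. So if $\Gamma$ imposes $\rho$ independent conditions on conics, then
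$$\dim\{f\in\mathcal F:\ f\text{ is constant on these partitions}\}\le7-\rho.\tag{3.1}$$

When $r\ge2$, the affine hull of $\Gamma$ will be the plane if $\mu_k\ge1$, and a line $m=\text{const}$ if $\mu_k=0$. Part 2 for a class $X$ then follows from any one of these conditions:

- **(A)** the points at which both blocks meet $X$ span this affine hull;
- **(B)** a fixed block meets $X$, the points at which a specified $N_i$ meets $X$ span the hull, and both blocks meet $X$ at some point;
- **(C)** $|X|=2$ and both blocks meet $X$ at two points, or at one point if $\mu_k=0$.

Indeed, under (A) or (B), $\ell(N_0)$ is constant on $\Gamma$ for $\ell\in C_X$. So $\ell\in\langle e\rangle$, or $\ell\in\langle e,m\rangle$ if $\mu_k=0$, and $\ell(N_0)=\ell(N_1)$ removes $e$. Under (C), the $X$-differences span the common kernel of $C_X^0$, or of $C_X^0+\langle m\rangle$ if $\mu_k=0$.

**Case 1: $D+r\ge5$, $s\ge2$, and either $\mu_k=2$ or $n>4k$.**

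Let $j=r$ if $r\le2$ and $j=5-\mu_k$ otherwise, and let $i=5-j$. There is one exception: if $k=2$, $\mu_k=2$, $r\ge3$ and $x_2$ is odd, take $(i,j)=(3,2)$. In all cases $i\le\min(x_k,y_k,D)$ and $j\le r$.

We seek $x',y'\equiv i\pmod 2$ with $x'+y'=2D$ and
$$i\le x'\le\min(x_k,2p_k+1-j),\qquad i\le y'\le\min(y_k,2q_k+1-j).\tag{3.2}$$
For $k=2$ take $x_2,y_2$; the parity is right because $x_2+r$ is odd and $x_2\equiv y_2$. For $k\ge3$, each range contains $i$. By (1.2), their largest members of the right parity are at least $x_k-k+2$ and $y_k-k+2$. These add up to at least $2D$ if $D\ge2$. If $D\le1$, then $i=D$. So $x',y'$ exist.

Put $F=L+(x'-i)/2$ and $s^*=F+i-3$. Then $F+i\le U$, and the hypotheses of this case give $F\ge j$. Let $N_0\cup N_1$ consist of $s^*$ pairs, one node of $T$ and $j$ nodes of $R$. Every point of
$$\Gamma=\{(m,c):\ F\le m\le F+i,\ 0\le c\le j,\ m\equiv c \ (\mathrm{mod}\ 2)\}$$
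gives two tight blocks, and $a(N_0)$ takes three consecutive values on $\Gamma$.

If $s\ge s^*$, the other nodes form $k-2$ tight blocks by (3.2) and Lemma 1.1. If $s<s^*$, note that $s^*-2$ of the pairs can stay in the same block throughout. Replace $s^*-s$ of them by two nodes of $R$ each. This only translates $\Gamma$. The other $k-2$ blocks then contain no pairs, and exist because $x'\le x_k$ and $y'\le y_k$.

Up to reversal, the three lines $a=\text{const}$ carry $(1,3,2)$, $(1,2,2)$ or $(1,1,1)$ points, according as $\min(i,j)=2,1,0$. In each case $\Gamma$ contains three collinear points. Off their line it has, respectively, three non-collinear points, two points, or none. Hence $\rho=6,5,3$. The bounds $1,2,4$ in (3.1) equal $\dim(Z_0+M_{\mu_k})$, which proves part 1.

Now let $r\ge2$. Any two adjacent lines $a=\text{const}$ contain enough points to span the hull.

- For $T$, the two upper lines give (A).
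- For $S$, the middle line gives (C) if $s=2$. If $N_0\cup N_1$ has at least three pairs, the middle line and a neighbouring line give (A). Otherwise a fixed block meets $S$, and (B) holds.
- For $R$ and $j\ge3$, the points with $0<c<j$ before translation give (A). If $r=2$, the row $c=1$ gives (C). If $j=2<r$, the translation has added nodes of $R$ to one block, so a second row qualifies and (A) holds.

**Case 2: $s=1$, or $\mu_k\le1$ and $3k<n\le4k$.**

We arrange that $N_0\cup N_1$ contains exactly one pair and that $|N_0|$ takes $\mu_k+1$ consecutive values. For $s=1$ this is immediate.

Let $s\ge2$. Then $\nu=n-3k\ge1$ blocks have size 4 and the others have size 3. With $d^*=\min(\nu,k-\Delta)$ we have
$$s\le k+d^*-2.$$
Indeed, if $\nu<k$ then $L=3$ and $p_k=k+\nu-s$. If $\nu>1$ then $U=4$ and $q_k=2k-\Delta-s$.

Every block can hold one pair. Only a block with $m=4$ and $e=0$ can hold two. So exactly $d$ blocks can hold two pairs whenever $0\le d\le d^*$ and $0\le s-2d\le k-d$. Take $d=\max(0,s-k+1)$. Then $d<d^*$ and $1\le s-2d\le k-d-1$, so the required $N_0,N_1$ can be chosen among the other blocks. Moreover, both $d'=\max(1,d)$ and $d'-1$ are possible values of $d$. Hence $a^2\notin Z_k$ when $s\ge2$.

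In the coordinates $(m,a)$, the set $\Gamma$ is a $(\mu_k+1)\times2$ grid. So $\rho=2,4,5$ for $\mu_k=0,1,2$. By (3.1), $Z_k\subseteq\langle e^2,a^2\rangle+M_{\mu_k}$, and part 1 follows. For part 2:

- For $T$, (C) holds if $t=2$, and (B) holds otherwise.
- Both blocks meet $R$ unless $N_1$ has size 3 and holds the pair. This gives (A) if $n>3k$. If $n=3k$, then $r\ge5$ and (B) holds.
- If $s\ge2$, a fixed block meets $S$. So $\ell\in C_S$ always has the same value on the block holding the pair. Thus $\ell\in\langle a\rangle$, or $\ell\in\langle a,m\rangle$ if $\mu_k=0$. If $s\ge3$, the partition for $d'$ has blocks with $a=1$ and $a=2$, which removes $a$.

**Case 3: $D+r\le4$.** Here $\mu_k=2$, and $(D,r)$ is one of $(3,0),(4,0),(3,1),(2,2)$.

*Let $r=0$.* Modulo $Z_0$, write $f\in Z_k$ as $\alpha\hat p^2+\beta\hat pe$. A tight partition is given by values $p\in[0,h]$ with sum $p_k$, where $h=1$ if $D=3$ and $h=2-\lambda$ if $D=4$. The bounds $h$ add up to $p_k+q_k$. If $D=3$, then $\hat p^2\in Z_k$. If $D=4$, Lemma 3.1 gives $\alpha=0$. In both cases, moving a pair between blocks with different $e$ gives $\beta=0$.

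*Let $(D,r)=(3,1)$.* Then $p_k+q_k=k+1$, so $k\ge3$. A block has $x=b$ or $x=b+2$, where $b=(\lambda+c)\bmod 2$. Wherever the node of $R$ is placed, $p_k$ or $p_k-1$ blocks take the larger value. This number lies in $[1,k-1]$, so a pair can be moved between any two blocks.

Write $f\in Z_k$ as $\alpha m^2+\beta mc+\gamma me+\delta ce$ modulo $Z_0$. Then $2\alpha b+\beta c+\gamma e$ is the same for all blocks of a partition. As $k\ge3$, it is the same for all four $(c,e)\in\{0,1\}^2$. Since $b$ is not affine in $(c,e)$, we get $\alpha=\beta=\gamma=0$. Changing the position of the node of $R$ gives $\delta=0$.

*Let $(D,r)=(2,2)$.* Put $\theta=x-1$. Then $\theta=\pm1$ if $\lambda+c$ is even, and $\theta=0$ otherwise. By (1.2), $k_0=p_k+q_k-2\ge2$ blocks have $\lambda=0$. Also $\sum\theta=p_k-q_k$, which has the parity of $k_0$ and absolute value at most $k_0-2$. Placing the two nodes of $R$ in all possible ways, we obtain the following sums of $(\theta^2,\theta c,\binom c2,\lambda\theta,\lambda c)$:
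$$(k_0,\pm2,1,0,0),\quad(k_0,0,1,0,2),\quad(k_0-2,0,0,0,0),\quad(k_0,1,0,1,1),\quad(k_0,-1,0,-1,1).$$
These six points are affinely independent, so $Z_k=Z_0$. The last two give the $R$-differences $(\pm1,0,1)$ in the coordinates $(x,c,\lambda)$. Hence $R$ is settled, and Lemma 2.3 applies. □

## 4 Faces with one layer or at least three layers

**Theorem 4.1.** *Let $n\ge7$, $\mathcal K=\{k\}$ and $0<\Delta<k$. Inequality (1.1) is facet defining for $\mathcal P^{lu}$ if and only if all of the following hold:*

1. *$p_k\ge2$ and $q_k\ge2$;*
2. *$D+r\ge4$;*
3. *$s=1$ or $n>3k$;*
4. *$\mu_k=2$ or $K=\{k\}$.*

*Proof. Sufficiency.* Lemma 3.2 gives $Z=Z_0+M_{\mu_k}=Z_0+M$. It also gives (C2) for $r\ge2$. For $r\le1$ we have $\mu_k=2$, and Lemma 2.3 gives (C2).

*Necessity.* Suppose that one of conditions 1–3 fails. Then $s\ge2$. This follows from (2.3) if condition 1 fails. If condition 1 holds and condition 2 fails, then $D\ge2$ and $r\le1$, so it follows from (2.2). By (1.2), all tight blocks have $p\le1$, or all have $q\le1$. Hence $\hat p^2$ or $\hat q^2$ lies in $Z$.

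Both forms contain the monomials $ce$ and $me$. If $r\ge1$, no form in $Z_0+[m]$ contains $ce$. If $r=0$, blocks of both parities occur, so $M\subseteq\langle m^2\rangle$ and no form in $Z_0+M$ contains $me$. Thus (C1) fails.

If only condition 4 fails, then $m^2\in Z$, $m^2\notin M\subseteq[m]$ and $r\ge4$. Since $Z_0\cap[m]=0$, (C1) fails again. □

Together with Lemma 2.2 and Proposition 2.1, the theorem decides two classical special cases.

**Corollary 4.1.** *For $n\ge6$, (1.1) is facet defining for the equi-partition polytope ($L=\lfloor n/2\rfloor$, $U=\lceil n/2\rceil$) if and only if $|T|=|S|+1$ and $|S|+|T|\le n-4$.*

**Corollary 4.2.** *Let $n=kF$ with $k\ge2$ and $F\ge3$. Then (1.1) is facet defining for the $k$-way equi-partition polytope ($L=U=F$) if and only if $0<\Delta<k$,*
$$|S|\le(k-\Delta)\left\lfloor\frac F2\right\rfloor+\Delta\left\lfloor\frac{F-1}2\right\rfloor-2,$$
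*and either $F\ge4$ or $|S|=1$.*

**Remark:** The bounds on $|S|$ in Corollaries 7.1–7.3 of [8] therefore cannot be raised. However, Theorem 7.6 and Corollary 7.3 of [8] must exclude $F=3$ with $|S|\ge2$. For example, $n=12$, $F=3$, $|S|=2$, $|T|=3$ satisfies their hypotheses, but the face has the additional equation $w(E(S))=0$.

**Theorem 4.2.** *Let $\Delta\ge1$ and $|\mathcal K|\ge3$. Inequality (1.1) is facet defining for $\mathcal P^{lu}$ if and only if $D\ne2$ or $r\ge2$.*

*Proof.* Let $k-1,k,k+1\in\mathcal K$. Then $k>\Delta$, and (1.3) gives $p_k,q_k\ge2$, $n>3k$ and $\mu_k\ge1$. So $\mathcal P^{lu}$ is not regular and $M=0$.

If $D\ne2$ or $r\ge2$, Lemmas 3.2 and 2.4 give $Z=Z_0$. Lemmas 3.2 and 2.3 give (C2).

If $D=2$ and $r\le1$, all tight blocks have $p,q\in\{0,1\}$. So $\hat p^2(\pi)$ and $\hat q^2(\pi)$ are affine functions of the number of blocks, and a nontrivial combination of them lies in $Z$. The coefficients of $m^2$ and $me$ show that it is not in $Z_0$. □

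## 5 Faces with two layers

In this section $n\ge7$, $\Delta\ge1$ and $\mathcal K=\{k,k+1\}$. Put
$$\xi=\mu_{k+1},\qquad\eta=\mu_k,\qquad Z^*=Z_k\cap Z_{k+1},$$
$$P=\begin{cases}\min(p_{k+1},1),&n=3(k+1),\ s\ge2,\\ \min(p_{k+1},2),&\text{otherwise},\end{cases}\qquad Q=\begin{cases}0,&k=1,\\ \min(q_k,1),&k=\Delta\ge2,\ U=4,\\ \min(q_k,2),&\text{otherwise}.\end{cases}$$
If $P=0$, then by (1.2) layer $k+1$ has a single profile, so $Z_{k+1}=\mathcal F$. Likewise $Z_k=\mathcal F$ if $Q=0$. Four lemmas precede the theorems.

**Lemma 5.1.** *The polytope is regular exactly when $\xi=\eta=0$. In that case (C1) is equivalent to $Z^*=Z_0+[m]$. Otherwise (C1) fails if $\dim Z^*\ge\dim Z_0+2$, and holds if $Z^*=Z_0$ or $Z^*\subseteq Z_0+\langle f\rangle$ with $f\notin Z$.*

*Proof.* If $\xi=\eta=0$, then $x_{k+1}=0$, and $y_k=0$ or $k=1$. Hence $K=\mathcal K$. The space $Z$ is the kernel of the functional on $Z^*$ that compares the values on the two layers. In the regular case this functional does not vanish at $m^2$, and $[m]=M+\langle m^2\rangle$. Otherwise $M=0$. □

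**Lemma 5.2.** *Let $p_{k+1}=1$.*

1. *If $r\ge3$ or $\min(x_{k+1},D)\ge\min(3,4-r)$, then $Z_{k+1}=Z_0+M_\xi+\langle\hat p^2\rangle$.*
2. *If $(x_{k+1},r)=(2,1)$ and $D\ge2$, then $Z_{k+1}=Z_0+\langle\hat p^2,(m-c-\sigma e)^2\rangle$.*
3. *If $(x_{k+1},r)=(1,2)$, then $Z_{k+1}=Z_0+\langle m^2,\hat p^2,(m-c+\sigma e)^2\rangle$. The only $R$-differences in this layer are $(m,c,e)=\pm(1,0,\sigma)$.*
4. *If $r\ge3$ and $\xi\ge1$, or if $r=\xi=2$, all classes are settled.*

*If $k>\Delta$ and $q_k=1$, the same holds for layer $k$, with $x_{k+1},\xi,\hat p,m,\sigma$ replaced by $y_k,\eta,\hat q,-m,\tau$.*

*Proof.* The two versions are symmetric by (1.2), and $s\ge2$ by (2.3). We use the coordinates $(x,c,\lambda)$.

One *special* block has $x+c=2+\lambda$. The others are $(0,0,0)$, $(1,0,1)$ or $(0,1,1)$. Each choice of the special block with $x\le\min(x_{k+1},D)$ and $c\le r$ extends to exactly one profile. Only the special block contributes to the sums of
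$$\Phi=\left(\tbinom x2,\ xc,\ \tbinom c2,\ (1-\lambda)x,\ (1-\lambda)c\right).$$

| No. | Special block | $\Phi$ |
|---|---|---|
| 1 | $(2,0,0)$ | $(1,0,0,2,0)$ |
| 2 | $(1,1,0)$ | $(0,1,0,1,1)$ |
| 3 | $(0,2,0)$ | $(0,0,1,0,2)$ |
| 4 | $(3,0,1)$ | $(3,0,0,0,0)$ |
| 5 | $(2,1,1)$ | $(1,2,0,0,0)$ |
| 6 | $(1,2,1)$ | $(0,2,1,0,0)$ |
| 7 | $(0,3,1)$ | $(0,0,3,0,0)$ |

The quadratic parts of $\Phi$, together with $e^2$, form a basis of $\mathcal F$. So $\rho$ independent available rows give $\dim Z_{k+1}\le7-\rho$.

The space in part 1 is contained in $Z_{k+1}$. Equality follows from these independent rows:

- rows 1, 2, 3, 5, 6 if $\xi=2$ and $r\ge2$;
- rows 2, 3, 6, 7 if $\xi=1$, and rows 3, 7 if $\xi=0$;
- rows 1, 2, 4, 5 if $r=1$, and rows 1, 4 if $r=0$.

In part 2 the available rows are 1, 2, 5. Their affine hull is given by $\Phi_3=0$, $\Phi_1+\Phi_5=1$ and $\Phi_2+\Phi_4=2$. The quadratic parts are proportional to $c^2$, $m^2+2\sigma ce$ and $m(c+\sigma e)$, which gives the stated space. Part 3 follows by exchanging $x$ and $c$; there only row 2 separates $R$.

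For part 4, first let $r\ge3$. Profiles 2, 3, 6 all contain a block $(0,1,1)$, which meets every class. Comparing it with the special blocks gives the $R$-differences $(1,0,-1)$, $(0,1,-1)$, $(1,1,0)$. These profiles also contain $(1,1,0)$, $(1,0,1)$, $(0,0,0)$, respectively. This gives the $S$- and $T$-differences $(1,0,-1)$, $(1,-1,0)$, $(0,1,1)$. Both triples are independent.

If $r=\xi=2$, profiles 2 and 5 give the $R$-differences $(1,0,-1)$ and $(2,0,0)$. As $\lambda_{k+1}=x_{k+1}\ge2$, there are at least three blocks, and Lemma 2.3 applies. □

**Lemma 5.3.** *Let $r\ge3$.*

1. *If $P=1$ and $\xi=0$, then $Z_{k+1}=Z_0+[m]+\langle\hat p^2\rangle$. If also $k\ge2$, then $C_T\subseteq\langle m\rangle$, $C_S\subseteq\langle m,a\rangle$ and $C_R\subseteq\langle m,c-\sigma e\rangle$, with $C_R\subseteq\langle m\rangle$ when $r\ge4$.*
2. *If $k>\Delta$, $Q=1$ and $\eta=0$, then $C_S,C_T\subseteq\langle m\rangle$ and $C_R\subseteq\langle m,c-\tau e\rangle$.*

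*Proof.* Suppose first that the common block size is at least 4, as it always is in part 2. Then Lemma 5.2 and its table apply. Profile 3 gives the difference $(0,1,-1)$ for all three classes. If $r\ge4$, profile 7 gives the $R$-difference $(0,2,0)$.

If the layer has at least three blocks, one of these profiles contains both $(0,0,0)$ and $(0,1,1)$. This gives a second independent difference for $S$ and $T$. If in part 2 it has two blocks, then $2U=n\ge9$. So the special block $(0,3,1)$ meets $S$ and $T$, and gives the difference $(0,3,1)$.

Now let the common size be 3. Then $2\le s\le k$, and all blocks have $p\le1$. Take blocks $N_0,N_1$ with $e(N_i)=i$. Their numbers of pairs can be $(1,0)$, $(0,1)$ or $(1,1)$. The first two choices give different values of $ae$, so $Z_{k+1}$ equals its five-dimensional subspace $Z_0+[m]+\langle\hat p^2\rangle$.

In the coordinates $(m,c,e)$, the third choice gives the $S$- and $T$-difference $(0,-1,1)$. The first gives the $T$- and $R$-difference $(0,1,1)$. If $r\ge4$, compare $N_0$ in the first two choices with a fixed block that meets $R$. This shows that $C_R$ vanishes on $(0,2,0)$. □

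If $k=\Delta$, all blocks of layer $k$ have $e=1$, so $[e]\subseteq Z_k$. This layer needs its own lemma.

**Lemma 5.4.** *Let $k=\Delta\ge2$ and $p_{k+1},q_k\ge1$. In parts 1–3 assume that either $r\ge3$ and $\eta=2$, or $r\in\{1,2\}$, $L$ is odd and $\min(y_k,D)\ge3$.*

1. *Two partitions of layer $k$ differ by moving a node of $R$ between blocks with different cores, unless $r=1$, $y_k=3$ and $U$ is odd.*
2. *If $r\ge2$, then $Z_k\subseteq[e]+\langle a^2\rangle$, and in some partition of layer $k$ two blocks with different cores meet $R$.*
3. *If $r\ge3$, every form in each $C_X$ gives weight zero to the nodes of $R$.*
4. *If $r\ge3$, $s\ge2$ and $Q=2$, then $a^2\notin Z_k$. If also $s\ge3$, then in some partition of layer $k$ two blocks with different cores meet $S$.*

*Proof.* Start from balanced cores $\kappa_i$, all of which are odd. If $r\ge3$, there are $z\ge3$ spare nodes, by (1.3) and the proof of Lemma 1.1. If $r\le2$, the cores add up to more than $kL$. As $L$ is odd, all are at least $L$, and $z=r$.

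Call $h_i=U-\max(L,\kappa_i)$ the *room* of block $i$. The spare nodes may be distributed arbitrarily within the rooms. In parts 1–3 the rooms differ by at most 2, and the largest is at least 2. Their sum $z+y_k$ is at least 5, or at least 4 if $r=1$. So the rooms other than the largest add up to at least 2, or at least 1 if $r=1$.

1. It suffices to have a spare node and two different cores below $U$. Suppose that all cores below $U$ equal $\kappa$. Then $3\le\kappa\le U-2$. If $r\le2$, then $\kappa\ge L+2$, since otherwise all cores would be at most $L+2<U$ and hence equal to $L$.

Replace two of these cores by $\kappa-2$ and $\kappa+2$. The number of spare nodes falls by at most 2, and falls only if $\kappa-2<L$. So it stays positive. We are done if $\kappa+2<U$. Otherwise all original rooms were 0 or 2. Then a third block has core $\kappa$, unless the rooms add up to 4, which is the stated exception.

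2. Both blocks found in part 1 can be made to meet $R$: either two spare nodes remain, or the smaller core is below $L$. Write $f\in Z_k$ as $\alpha m^2+\beta ma+\gamma a^2$ modulo $[e]$. Lemma 3.1, applied to the balanced cores, gives $\alpha=0$. Part 1 then gives $\beta=0$.

3. It suffices to move a node of $R$ out of a block so that this block and a second block meet $X$ both before and after the move. For $T$, any two blocks with positive room will do. The same holds for $S$ if all blocks meet $S$. Otherwise $s\ge2$ gives two blocks with core $3<U$.

For $R$, put at least two spare nodes into the largest room. If another room is at least 2, make it neither empty nor full and move a node there. Otherwise two other rooms equal 1. Fill one, leave the other empty, and move a node to the latter. These distributions exist because $3\le z\le\sum h_i-1$.

4. Since $s,q_k\ge2$ and $U\ge5$, two balanced cores satisfy $3\le\kappa_i\le\kappa_j\le U-2$. Replace them by $\kappa_i-2$ and $\kappa_j+2$. This is feasible because $z\ge3$, and it increases the value of $a^2$. Let $s\ge3$. If a third block meets $S$, its core differs from that of block $j$ before or after the change. Otherwise $\kappa_i\ne\kappa_j$ or $\kappa_i\ge5$, and blocks $i,j$ serve before or after the change. □

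**Theorem 5.1.** *Let $n\ge7$, $\Delta\ge1$, $\mathcal K=\{k,k+1\}$ and $r\ge3$. Inequality (1.1) is facet defining for $\mathcal P^{lu}$ if and only if one of the following holds:*

- (a) *$P+\xi\ge3$ or $(P,\xi,\eta)=(2,0,0)$;*
- (b) *$k>\Delta$, and $Q+\eta\ge3$ or $(Q,\xi,\eta)=(2,0,0)$;*
- (c) *$k>\Delta$, $P,Q\ge1$, and at least one of the following: $P+Q\ge3$; $\xi=\eta=1$; $D$ is odd;*
- (d) *$k=\Delta$, $\xi=0$, $\eta\ne1$ and $P+Q\ge3$;*
- (e) *$k=\Delta$, $P=\xi=1$, $Q\ge1$ and $Q+\eta\ge2$, except when $\eta=1$, $r=3$ and $U$ is odd.*

*Proof.* By (1.3) and Lemmas 3.2, 5.2 and 5.3,
$$Z_{k+1}=\begin{cases}Z_0+M_\xi,&P=2,\\ Z_0+M_\xi+\langle\hat p^2\rangle,&P=1,\\ \mathcal F,&P=0.\end{cases}\tag{5.1}$$
If $k>\Delta$, the same formula gives $Z_k$ in terms of $Q,\eta,\hat q$. We test (C1) by Lemmas 5.1 and 2.4 throughout.

Under (a) or (b), (C1) follows from (5.1), and (C2) from Lemma 3.2 or 5.2. Assume from now on that neither holds. Then (C1) fails if $Z^*=Z_{k+1}$. For $k>\Delta$ it also fails if $Z^*=Z_k$. If $k=\Delta$ and $P=0$, it fails because $me,ce\in Z^*$. So we may assume $P,Q\ge1$, which gives $k\ge2$ and $\xi\le1$.

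**Case 1: $k>\Delta$.** Here $\eta\le1$, and $s\ge2$ by (2.3). Modulo $Z_0+[m]$,
$$4\hat p^2\equiv c^2+2\sigma ce,\qquad4\hat q^2\equiv c^2+2\tau ce .$$
If (c) fails, then $P=Q=1$, $\sigma=\tau$ and $\xi\eta=0$. So one of $Z_k,Z_{k+1}$ contains the other, and (C1) fails.

If (c) holds, then $Z^*=Z_0+M_{\max(\xi,\eta)}$. This follows from the congruences when $P+Q\ge3$ or $D$ is odd. When $\xi=\eta=1$, it follows from the independence of $e^2,m^2,\hat p^2,\hat q^2$. Thus (C1) holds. If $\max(\xi,\eta)=1$, Lemma 5.2 gives (C2). Otherwise $P=Q=1$ and $\sigma\ne\tau$, and the two parts of Lemma 5.3 give (C2).

**Case 2: $k=\Delta$ and $\xi=0$.** If $\eta=1$, then $m^2,me\in Z^*$ and (C1) fails. Let $\eta\ne1$, and note that $m-\hat p\equiv a$ modulo $e$.

If $P=Q=1$, then $a^2\in Z_k$. So $Z^*$ contains $me$ and $(m-\hat p)^2$. The latter is not in $Z_0+[m]$, and (C1) fails. It remains to treat (d).

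If $\eta=0$, then $P=1$, $Q=2$ and $r\ge2q_k\ge4$. Part 4 of Lemma 5.4 gives $Z^*=Z_0+[m]$. Together with Lemma 5.3 it also gives (C2).

If $\eta=2$, Lemma 5.4 gives $Z_k\subseteq[e]+\langle a^2\rangle$, with $Z_k=[e]$ when $P=1$. Hence $Z^*=Z_0+\langle me\rangle$ and (C1) holds. For $P=2$, (C2) follows from Lemma 3.2 and part 3 of Lemma 5.4. For $P=1$, parts 2 and 3 of Lemma 5.4 give $C_R\subseteq\langle e\rangle$, so $C_R=0$ by Lemma 5.3. Parts 3 and 4, with Lemma 5.3, settle $T$ and $S$.

**Case 3: $k=\Delta$ and $P=\xi=1$.** Condition (C2) holds by Lemma 5.2, and $Z_{k+1}=\langle e^2,m^2,\hat p^2\rangle$. If $\eta=2$, Lemma 5.4 gives $Z^*=Z_0$. If $\eta\le1$, then $m^2\in Z^*$, and (C1) holds exactly when $(m-a)^2\notin Z_k$. For $\eta=0$ this means $a^2\notin Z_k$, that is, $Q=2$.

Let $\eta=1$. Then $y_k$ blocks have size $U-1$, the others have size $U$, and both sizes occur. A block holds at most $\lfloor(m-1)/2\rfloor$ pairs. Let $\phi$ be the sum of these capacities minus $s$.

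- If $U$ is even, the two capacities are equal and $\phi=q_k\ge1$.
- If $U$ is odd, they differ by one and $\phi=(r-y_k)/2$. Either $y_k=1$, or $D=1$ and $\phi=p_k\ge3$. So $\phi\ge2$ unless $r=3$.

Outside the exception in (e), we can therefore place $s-1$ pairs so that two blocks $N,N'$ of sizes $U,U-1$ are not full and $a(N)\le a(N')$. Putting the last pair into $N$ or into $N'$ gives different values of $(m-a)^2$.

In the exception there are two profiles. Their nonzero entries $(y,c)$ are $\{(1,3)\}$ and $\{(1,1),(0,2)\}$. Both give the same multiset of values $m+c$, so $\hat p^2\in Z_k$ and (C1) fails. □

**Theorem 5.2.** *Let $n\ge7$, $\Delta\ge1$, $\mathcal K=\{k,k+1\}$ and $r\le2$. If $D=2$ and $r\le1$, then (1.1) is not facet defining for $\mathcal P^{lu}$. Otherwise it is facet defining if and only if one of the following holds:*

- (a) *$p_{k+1}\ge1$, and $r=0$ or $x_{k+1}+r\ge4$;*
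- (b) *$k>\Delta$, $q_k\ge1$, and $r=0$ or $y_k+r\ge4$;*
- (c) *$k>\Delta$, $p_{k+1}=q_k=1$ and $D+r$ is even;*
- (d) *$k=\Delta\ge2$, $p_{k+1},q_k\ge1$ and $\min(y_k,D)\ge3$;*
- (e) *$k=\Delta\ge2$, $r=0$, $q_k\ge2$, and $[L,U]$ contains at least three odd integers.*

*Proof.* If $\mathcal P^{lu}$ is regular, (1.2) gives $p_{k+1}=0$ and $r\ge1$. It also gives $k=1$, or $q_k=0$, or $q_k=1$ with $\lambda'_k=0$. If $D=1$, then $r=p_k+q_k$ and (1.3) give $p_{k+1}=q_k=0$. In both situations each layer has one profile, (C1) fails, and none of (a)–(e) holds.

So let $\mathcal P^{lu}$ be non-regular and $D\ge2$. The last paragraph of the proof of Theorem 4.2 disposes of $D=2$, $r\le1$. Hence we may assume $D\ge3$ when $r\le1$. By Lemma 2.3, (C2) needs checking only for $r=2$.

Under (a) or (b), Lemma 3.2 or parts 1 and 4 of Lemma 5.2 apply. With Lemma 2.4 they show that (1.1) defines a facet. Assume that neither (a) nor (b) holds. Then either $p_{k+1}=0$, or
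$$p_{k+1}=1,\qquad r\in\{1,2\},\qquad x_{k+1}=3-r.\tag{5.2}$$
In both cases $\dim Z_{k+1}\ge\dim Z_0+2$. So (C1) fails if layer $k$ has one profile, and we may assume $k\ge2$ and $q_k\ge1$.

**Case 1: $k>\Delta$.** Symmetrically, $q_k=1$ and $y_k=3-r$, and (C1) fails unless (5.2) holds. The four forms $(m\pm c\pm e)^2$, together with $e^2$ and either $c^2$ or $m^2$, form a basis of $\mathcal F$. Hence Lemma 5.2 gives $Z_k=Z_{k+1}$ if $D+r$ is odd, and (C1) fails.

If $D+r$ is even, it gives $Z^*=Z_0$ for $r=1$, and $Z^*=Z_0+\langle m^2\rangle$ for $r=2$. So (C1) holds. For $r=2$, the $R$-differences $(1,0,\sigma)$ and $(-1,0,\sigma)$ settle $R$, and Lemma 2.3 gives (C2).

**Case 2: $k=\Delta$ and $p_{k+1}=0$.** Here $Z^*=Z_k\supseteq[e]$, so (C1) fails if $r\ge1$. For $r=0$, Lemma 2.4 shows that (C1) holds exactly when $m^2\notin Z_k$. Let $[L,U]$ contain $h+1$ odd integers. Layer $k$ is given by values $q\in[0,h]$ with sum $q_k=kh-p_k\le kh-2$. If $h\le1$ or $q_k\le1$, there is one profile. Otherwise Lemma 3.1 gives $m^2\notin Z_k$. This is condition (e).

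**Case 3: $k=\Delta$ and (5.2) holds.** Then $\lambda_{k+1}=1<\Delta$, so $L$ is odd. By Lemma 5.2,
$$Z_{k+1}=Z_0+\langle\hat p^2,a^2\rangle\ \text{ if }r=1,\qquad Z_{k+1}=Z_0+\langle m^2,\hat p^2,(a+e)^2\rangle\ \text{ if }r=2 .$$

Suppose that (d) fails. We use $y_k+r=2q_k+\lambda'_k$, where $\lambda'_k=0$ for odd $U$ and $\lambda'_k=k$ for even $U$.

- If $r=1$, then $y_k\le2$ forces $q_k=1$ and $\lambda'_k=0$. Layer $k$ has one profile, and (C1) fails.
- If $r=2$ and $U$ is even, then $k=y_k=2$ and $q_k=1$. Layer $k$ has two profiles, so $\dim Z^*\ge\dim Z_0+2$.
- If $r=2$ and $U$ is odd, then whenever layer $k$ separates $R$, both blocks meeting $R$ have size $U-1$. So $\dim C_R=2$ by Lemma 5.2, and (C2) fails.

Suppose that (d) holds. If $r=2$, part 2 of Lemma 5.4 gives $Z^*\subseteq Z_0+\langle(a+e)^2\rangle$. As $t>k$, (C1) holds. The same part gives a nonzero $R$-difference proportional to $(1,0,0)$. With $(1,0,1)$ this settles $R$, and Lemma 2.3 gives (C2).

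If $r=1$, the move in part 1 of Lemma 5.4 changes $\hat p^2$ but not $a^2$. Hence $Z^*\subseteq Z_0+\langle a^2\rangle$. Also $s>k$, because all blocks of layer $k+1$ meet $S$. So (C1) holds.

There remains the exception $r=1$, $y_k=3$, $U$ odd. Give two blocks the values $(m,c)=(U-1,1),(U-2,0)$, or else $(U,0),(U-3,1)$, and give all other blocks size $U$. These partitions agree on $\hat p^2$ and differ on $a^2$. Hence $Z^*\subseteq Z_0+\langle\hat p^2\rangle$, and (C1) holds by Lemma 2.4. □

This completes the characterization. For the triangle inequalities ($s=1$, $t=2$) all case distinctions disappear.

**Corollary 5.1.** *Let $F_L\ge3$ and let $\mathcal P^{lu}$ have more than one point. The triangle inequalities are facet defining if and only if $n\ge7$.*

*Proof.* Necessity is Proposition 2.1. For $n\ge7$ we have $r\ge4$. By (2.3), and since a single block is tight, $\mathcal K=K$. Theorems 4.1 and 4.2 cover $|K|\ne2$. If $|K|=2$, then $P=2$. Condition (a) of Theorem 5.1 holds unless $\xi=0<\eta$, and in that case $k\ge2$, $Q=2$ and (b) holds. □

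**Remark:** Every theorem on (1.1) in [8] requires $r\ge2$, whereas Theorems 4.1, 4.2 and 5.2 also give facets with $r\le1$. The range grows for larger $r$ as well. For $(n,F_L,F_U)=(28,9,14)$, the bounds in Theorem 7.2 of [8] allow only $\Delta=1$ and $|S|\le8$. By our results, the facets are exactly the inequalities with $\Delta=1$, $|S|\le12$ and those with $\Delta=2$, $|S|\le11$.
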